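# Degree Resonance in Lévy Adaptive B-spline Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lévy Adaptive B-spline (LABS) model lets B-splines of several degrees, each with its own knots, coexist in one regression function. We ask what the set $S$ of degrees does to the posterior when the hyperparameters are fixed. In univariate random-design regression with unknown variance, over bounded Besov balls with $(1/p-1/2)_+<s<\max S+1$, we prove that the exact contraction rate is
$$
\left(\frac{1+\operatorname{dist}(s,S)\log n}{n}\right)^{s/(2s+1)} .
$$
The posterior therefore attains the minimax rate, with no logarithmic factor, if and only if the smoothness is one of the degrees in the model. At these values it builds fine features from cancellations among wide B-splines. We also show that a conjugate hyperprior on one coefficient variance gives the minimax rate for every $s\le\max S$ in this range. The main tool is a determinantal lower bound on the prior mass of compound Poisson sums.

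## 1 Introduction

A spline model requires a choice of knots and a choice of degree. Bayesian treatments usually randomise the knots and fix the degree, which is regarded as a ceiling on the smoothness that the model can exploit. The LABS model of Park, Oh and Lee (2023), built on the Lévy Adaptive Regression Kernel (LARK) model of Wolpert, Clyde and Tu (2011), departs from this practice. It adds up B-splines whose degrees range over a set $S$, and it draws the knots of each B-spline independently. This raises a question: once the largest degree is high enough, do the other elements of $S$ affect the rate of estimation?

Existing contraction results do not distinguish between such sets. Belitser and Serra (2014) and Shen and Ghosal (2015) obtained adaptive Hölder rates, up to logarithmic factors, for random splines of one degree. Reiß and Schmidt-Hieber (2020) obtained results of the same type for compound Poisson step functions in a boundary model. The closest work is that of Oh, Park and Lee (2026). They proved the rate $n^{-s/(2s+1)}(\log n)^2$ for LABS over $B^s_{p,q}$, provided that $s<\min(k,k-1+1/p)$ for some $k\in S$. Their prior has three hyperparameters of the form $\exp\{\pm C(\log n)^2\}$, and their condition involves $S$ only through its maximum.

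Adaptation without logarithmic factors is known for priors designed for that purpose. Hoffmann, Rousseau and Schmidt-Hieber (2015) treated the white noise model. Gao and Zhou (2016) constructed block priors for Sobolev balls and for Besov balls with $p\ge2$. Gao, van der Vaart and Zhou (2020) used model selection priors in wavelet sequence models. The heavy-tailed series priors of Agapiou and Castillo (2024) cover $p<2$, with a logarithmic factor in the bound.

We study LABS with uniform knots, Gaussian coefficients and hyperparameters that do not depend on $n$. There are three contributions.

1. We determine the contraction rate, with matching upper and lower bounds. For fixed $s$ it is $n^{-s/(2s+1)}$ when $s\in S$ and $(n/\log n)^{-s/(2s+1)}$ otherwise. We call this *degree resonance*. Adding a degree $k<\max S$ to the model improves the worst-case rate at $s=k$ and at no other fixed $s$.

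2. We describe the basis functions used at resonance. For a suitable self-similar truth, the proportion of them with shrinking support tends to zero, although the posterior resolves features of width $n^{-1/(2s+1)}$.

3. We show that an inverse-gamma prior on one coefficient variance extends the minimax rate to all $s\le\max S$, including spatially inhomogeneous classes with $p<2$. A single degree then suffices.

Section 2 fixes the setting and Section 3 defines the prior. Section 4 states the results and Section 5 discusses them. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|_p$ for the Lebesgue $L^p$ norm on $[0,1]$ and $\log_+x=\max(\log x,0)$. The symbol $|I|$ denotes the length of an interval or the cardinality of a finite set.

The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the hyperparameters, the design density, $\sigma_0$, and the quantities $p,L,F,s_1,s_2$ introduced below. They do not depend on $n$, $s$ or $f_0$ unless stated. We write $a\asymp b$ if $cb\le a\le Cb$.

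### 2.2 Model Assumptions

We observe independent pairs $(x_i,y_i)$, $i=1,\dots,n$, with
$$
y_i=f_0(x_i)+e_i,\qquad x_i\sim P_X,\qquad e_i\sim N(0,\sigma_0^2),
$$
where $e_i$ is independent of $x_i$. The parameter $\theta_0=(f_0,\sigma_0)$ is unknown. We assume the following.

* **(A1)** $P_X$ has a density on $[0,1]$ that is bounded above and bounded away from zero.
* **(A2)** $\sigma_0>0$ is fixed.
* **(A3)** $\|f_0\|_\infty\le F$.

Let $d(\theta,\theta_0)$ be the Hellinger distance between the laws of one observation, and define the metric $\rho(f,g)=\|\,|f-g|\wedge1\,\|_2$. The formula for the Hellinger affinity of two normal laws gives
$$
d(\theta,\theta_0)^2\asymp\rho(f,f_0)^2+\{(\sigma-\sigma_0)^2\wedge1\}. \tag{1}
$$

### 2.3 Besov Space

For $0<p\le\infty$, let $w_{r,p}(f,t)=\sup_{0<h\le t}\|\Delta_h^rf\|_{L^p([0,1-rh])}$ be the $r$th modulus of smoothness. We work with
$$
\mathcal B(s)=\{f:\ \|f\|_\infty\le F,\quad w_{\lfloor s\rfloor+1,p}(f,t)\le Lt^s\ \text{ for all }t>0\}.
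$$
This is a bounded ball of $B^s_{p,\infty}$, the largest of the spaces $B^s_{p,q}$. For $s>(1/p-1/2)_+$ its minimax rate is $n^{-s/(2s+1)}$; see Donoho and Johnstone (1998).

## 3 The Lévy adaptive B-spline prior

Let $S$ be a finite nonempty set of nonnegative integers and put $K=\max S$. Let $\mathcal X=[-A,1+A]$ with $A\ge0$. Write $B_k(\cdot;\xi)$ for the B-spline of degree $k$ with knots $\xi_1\le\dots\le\xi_{k+2}$, normalised by the Cox–de Boor recursion. The prior $\Pi$ is
$$
\begin{aligned}
f&=\sum_{k\in S}\sum_{l=1}^{J_k}\beta_{k,l}B_k(\cdot;\xi_{k,l}),\\
J_k\mid M_k&\sim\mathrm{Poi}(M_k),\qquad M_k\sim\mathrm{Gam}(a_k,b_k),\qquad \beta_{k,l}\sim N(0,\phi_k^2).
\end{aligned} \tag{2}
$$
Each $\xi_{k,l}$ consists of $k+2$ independent uniform points of $\mathcal X$, put in increasing order. The variance $\sigma^2$ has an inverse-gamma prior. Apart from the displayed conditioning, all variables are independent. All hyperparameters are positive constants.

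This is the specification in Oh, Park and Lee (2026) before its dependence on $n$ is introduced. We call each summand in (2) an *atom*. The $J_k$ are negative binomial, so $J=\sum_kJ_k$ satisfies
$$
\Pi(J>u)\le Ce^{-cu}. \tag{3}
$$

## 4 Results

### 4.1 Posterior Contraction

Let $\Pi_n$ denote the posterior and $\Lambda_n(\theta)$ the likelihood ratio of $\theta$ to $\theta_0$. Suppose that $\epsilon_n\to0$, $n\epsilon_n^2\to\infty$, and
$$
\Pi(\|f-f_0\|_2\le C\epsilon_n,\ |\sigma-\sigma_0|\le\epsilon_n)\ge e^{-Cn\epsilon_n^2}. \tag{4}
$$
On the set in (4), the Gaussian likelihood gives $\mathbb E_0|\log\Lambda_n(\theta)|\le Cn\epsilon_n^2$. By Jensen's and Markov's inequalities, $\log\int\Lambda_n\,d\Pi\ge-O_P(n\epsilon_n^2)$. Since $\mathbb E_0\Lambda_n=1$, it follows that whenever $D/(n\epsilon_n^2)\to\infty$,
$$
\mathbb E_0\Pi_n(\Lambda_n<e^{-D})\to0,\qquad\text{and}\qquad \mathbb E_0\Pi_n(E_n)\to0\ \text{ if }\ \Pi(E_n)\le Ce^{-cD}. \tag{5}
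$$
This is the usual prior mass argument (Ghosal, Ghosh and van der Vaart, 2000). Castillo (2008) used it to obtain lower bounds, and we do the same.

### 4.2 Exact Contraction Rates of LABS in Besov Spaces

Fix $(1/p-1/2)_+<s_1\le s_2<K+1$. For $s\in[s_1,s_2]$ define
$$
\Delta(s)=\min_{k\in S}|s-k|,\qquad \epsilon_n=\left(\frac{1+\Delta(s)\log n}{n}\right)^{s/(2s+1)}. \tag{6}
$$
Throughout, $T_n$ is an arbitrary sequence tending to infinity.

**Theorem 4.1.** *Assume (A1)–(A3) and the prior (2). Let $s\in[s_1,s_2]$, possibly depending on $n$.*

*(i) We have $\displaystyle\sup_{f_0\in\mathcal B(s)}\mathbb E_0\Pi_n\big(d(\theta,\theta_0)>T_n\epsilon_n\big)\to0$.*

*(ii) There are $f_0=f_{0,n}\in\mathcal B(s)$ such that $\mathbb E_0\Pi_n\big(d(\theta,\theta_0)<\epsilon_n/T_n\big)\to0$. If $s$ is fixed, one function $f^\sharp\in\mathcal B(s)$ serves for all $n$ and all $T_n$.*

*Both statements also hold for the loss $\|\operatorname{clip}_F\circ f-f_0\|_{L^2(P_X)}$, where $\operatorname{clip}_F$ is the projection onto $[-F,F]$.*

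*Proof.* See Appendix C. ∎

**Corollary 4.2.** *Fix $s\in((1/p-1/2)_+,K+1)$ and $0<q\le\infty$. Over a ball of $B^s_{p,q}$ subject to (A3), the posterior contracts uniformly at the minimax rate if and only if $s\in S$. Otherwise its exact rate is $(n/\log n)^{-s/(2s+1)}$.*

*Proof.* The ball lies in $\mathcal B(s)$ for some $L$, which gives the upper bound. The functions $f_{0,n}$ constructed in (17) have $B^s_{p,q}$ norm at most $C_{s,q}\alpha$, where $\alpha$ may be chosen as small as we like. This gives the lower bound. ∎

For example, take $s=p=1$, a class that includes functions of bounded variation. The set $S=\{1,2\}$ gives the rate $n^{-1/3}$. The set $S=\{0,2\}$ gives only $(n/\log n)^{-1/3}$, even though it offers step functions.

The following heuristic explains (6). With $N$ typical atoms of degree $k$, the derivative $f^{(k)}$ has a jump of order $\phi_k$ about once in each interval of length $1/N$. On that scale $f$ differs from a polynomial by about $\phi_kN^{-k}$, while the truth may differ from one by $N^{-s}$. If the two sizes agree, fitting the truth costs a constant factor of prior probability per interval. If they do not, it costs a power of their ratio.

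An atom of width $1/N$ also costs a power of $N$. A rate without logarithms therefore has to be achieved with wide atoms, as the next result confirms.

**Theorem 4.3.** *Under the assumptions of Theorem 4.1, fix $s\in S\cap[s_1,s_2]$, put $N_n=n^{1/(2s+1)}$, and let $h_n\to0$. Let $J(h_n)$ be the number of atoms having two knots within distance $h_n$ of each other. Then*
$$
\sup_{f_0\in\mathcal B(s)}\mathbb E_0\Pi_n\Big(J(h_n)>\frac{T_nN_n}{\log(1/h_n)}\Big)\to0 .
$$
*For $f_0=f^\sharp$, moreover, $\mathbb E_0\Pi_n(N_n/T_n\le J_s\le J\le T_nN_n)\to1$. In particular, $J(h_n)/J_s\to0$ in posterior probability.*

*Proof.* See Appendix D. ∎

The heuristic also suggests that a random scale $\phi_K$ can adjust to the smoothness. Szabó, van der Vaart and van Zanten (2013) studied adaptation by rescaling for Gaussian priors. For LABS it works on inhomogeneous classes as well.

**Theorem 4.4.** *Assume (A1)–(A3), and modify (2) by giving $\phi_K^2$ an independent inverse-gamma prior with fixed parameters. Then Theorem 4.1(i) holds with $\epsilon_n=n^{-s/(2s+1)}$ for all $s\in[s_1,s_2]$ with $s\le K$.*

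*Proof.* See Appendix D. ∎

## 5 Concluding Remarks

With fixed hyperparameters, the largest degree sets the range of adaptation, and each degree within that range removes the logarithmic factor at one value of the smoothness. By (6), the transition takes place over distances of order $1/\log n$ from $S$. Learning a coefficient variance, which takes one conjugate update, removes the factor for all $s\le K$ in the range. Theorem 4.3 cautions against interpreting individual atoms as local features of the regression function.

The results are worst-case statements over Besov balls, and mixing degrees may bring other benefits for particular functions. We have assumed a bounded truth and a design density bounded away from zero. The Hellinger bound of Oh, Park and Lee (2026), for their $n$-dependent prior, requires neither assumption. We have not treated data-dependent choices of $\phi_k$.

# Appendix

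## A Preliminaries

### A.1 Definitions and Notation

Markov's inequality for polynomials gives the following fact.

**(M)** If a polynomial of degree at most $K$ has supremum norm $H$ on an interval $I$, then its total variation on $I$ is at most $CH$. Its absolute value is at least $H/2$ on a subinterval of length $c_K|I|$, where $0<c_K\le1$.

For distinct knots, the divided difference formula for B-splines (de Boor, 1978) reads
$$
B_k(x;\xi)=(-1)^{k+1}(\xi_{k+2}-\xi_1)\sum_{r=1}^{k+2}\frac{(x-\xi_r)_+^k}{\prod_{r'\ne r}(\xi_r-\xi_{r'})}. \tag{7}
$$
For arbitrary knots, the Hermite–Genocchi formula gives
$$
B_k(x;\xi)=\mathbb P\Big(\sum_{r=1}^{k+1}U_r\xi_r\le x<\sum_{r=1}^{k+1}U_r\xi_{r+1}\Big)
$$
for almost every $x$, where $(U_r)$ is uniform on the probability simplex. Hence
$$
0\le B_k\le1,\qquad\|B_k(\cdot;\xi)-B_k(\cdot;\xi')\|_2^2\le2\|\xi-\xi'\|_\infty. \tag{8}
$$

Given $k$, for $j\ge0$ and $-k\le i<2^j$, let $B_{j,i}$ be the B-spline with knots $(i+r)2^{-j}$, $0\le r\le k+1$, each projected onto $[0,1]$. These form a basis of the dyadic splines of level $j$. We call $B_{j,i}$ *interior* if its knots lie in $(0,1)$. At most $2k+2$ per level are not interior.

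Let $\mathbb P_\nu$ be the law of the degree $k$ part of (2) given $M_k=\nu$ and $\phi_k=\phi$. A sum of independent draws from $\mathbb P_\nu$ and $\mathbb P_{\nu'}$ has law $\mathbb P_{\nu+\nu'}$.

### A.2 Sieve Construction

A finite set $G$ with $\{0,1\}\subset G\subset[0,1]$ divides $[0,1)$ into half-open intervals $I$. For $D\ge1$ put
$$
\mathcal K_D(G)=\sum_I\Big\{1+\log_+\frac1{D|I|}\Big\}.
$$
Let $G^*$ consist of $0$, $1$ and the knots of the approximant $g^*$ of Lemma B.1 below. The sieve is
$$
\Theta_n=\big\{\mathcal K_D\big(G^*\cup\{\text{knots of the atoms in }[0,1]\}\big)\le C_*D\big\}, \tag{9}
$$
with $C_*$ chosen in Proposition C.2. It restricts neither the coefficients nor $\sigma$.

## B Auxiliary Lemmas

The first lemma is the level-wise thresholding of Birgé and Massart (2000), used for B-splines by Suzuki (2019). We additionally group the retained coefficients by size.

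**Lemma B.1.** *Let $k\le K$, $s\in[s_1,s_2]$, $s<k+1$, $f_0\in\mathcal B(s)$ and $N=2^{j_0}$. There are a constant $\eta\in(0,1]$ and a spline*
$$
g^*=\sum_{j,l\ge0}\ \sum_{i\in I_{j,l}}c_{j,i}B_{j,i},\qquad\|g^*-f_0\|_2\le CN^{-s},
$$
*with the sets $I_{j,l}$ disjoint in $l$, such that, writing $t=|j-j_0|+l$,*
$$
|I_{j,l}|\le\nu_t:=(K+1)N2^{-\eta t},\qquad|c_{j,i}|\le C\min(1,2^{Ct}N^{-s})\quad(i\in I_{j,l}).
$$
*Moreover, $\mathcal K_D(G^*)\le CN$ for all $D\ge N$.*

*Proof.* We may assume $p\le2$. The Jackson inequality of DeVore and Popov (1988, Section 4), valid for all $p>0$, gives splines $Q_j$ of level $j$ with
$$
\|f_0-Q_j\|_p\le Cw_{k+1,p}(f_0,2^{-j})\le C2^{-js}.
$$
On each dyadic cell, the $L^p$ norm of a spline is equivalent to $2^{-j/p}$ times the $\ell^p$ norm of its $k+1$ active coefficients. The same holds for the exponents $2$ and $\infty$. Thus the coefficients $q_i$ of $Q_j$ satisfy
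$$
2^{-j}|q_i|^p\le C_1\Big(2^{-j}F^p+\int_{\operatorname{supp}B_{j,i}}|Q_j-f_0|^p\Big).
$$
Deleting the terms with $|q_i|^p>2C_1F^p$ therefore changes $Q_j$ by at most $C2^{-js}$ in $L^p$. So we may assume $\|Q_j\|_\infty\le C$, and then $Q_j\to f_0$ in $L^2$.

Write $Q_j-Q_{j-1}=\sum_ic_{j,i}B_{j,i}$, with $Q_{-1}=0$. Then $|c_{j,i}|\le C$ and $\|c_{j,\cdot}\|_{\ell^p}\le C2^{j(1/p-s)}$. The coefficient of rank $r$, in decreasing order of absolute value, is at most $C2^{j(1/p-s)}r^{-1/p}$ in absolute value. Let $I_{j,l}$ contain the indices with rank in $(\nu_{t+1},\nu_t]$. This gives both bounds on the blocks.

Nothing is discarded for $j\le j_0$. Put $\omega=1/p-1/2$. At level $j=j_0+u$, the discarded terms have $L^2$ norm at most
$$
C2^{-j/2}\nu_u^{-\omega}2^{j(1/p-s)}\le CN^{-s}2^{-u(s-\omega-\eta\omega)}.
$$
Choose $\eta$ with $(1+\eta)\omega<s_1$ and sum over $u$.

Finally, $G^*$ has at most $N+1$ points of dyadic level at most $j_0$, and at most $CN2^{-\eta u}$ points of level $j_0+u$. Charge each interval to its endpoint of higher level. Then $\mathcal K_D(G^*)\le CN\sum_{u\ge0}(1+u)2^{-\eta u}\le CN$. ∎

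The next lemma applies to any compound Poisson sum with Gaussian coefficients and bounded kernels. It rests on the fact that determinants commute with expectations for Poisson sums of rank-one matrices (Dereziński, Liang and Mahoney, 2020). The change of measure is a regularised form of volume sampling; see also Belhadji, Bardenet and Chainais (2020).

**Lemma B.2.** *Let $\lambda,\mu$ be finite measures on $\Omega$ with $\mu\le H\lambda$, where $H\ge1$. Let $\xi\mapsto v_\xi\in L^2$ be bounded and measurable. For a finite configuration $Z$, put*
$$
\Sigma_Z=\sum_{\xi\in Z}v_\xi\otimes v_\xi,\qquad\bar\Sigma=\int v_\xi\otimes v_\xi\,\mu(d\xi).
$$
*Suppose that $\log\det(I+\Sigma_Z)\le\alpha_0+\alpha_1|Z|$ for every finite configuration $Z$ in a set carrying $\mu$. Let $X=\sum_{\xi\in Z}z_\xi v_\xi$, where $Z$ is Poisson with intensity $\lambda$ and the $z_\xi$ are independent standard normals. Then, for all $g\in L^2$,*
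$$
-\log\mathbb Ee^{-\|X-g\|_2^2/2}\le\lambda(\Omega)+\tfrac32\alpha_0+\big(\log H+\tfrac32\alpha_1\big)\big\{\mu(\Omega)+\operatorname{tr}\bar\Sigma(I+\bar\Sigma)^{-1}\big\}+\tfrac12\langle g,(I+\bar\Sigma)^{-1}g\rangle .
$$

*Proof.* Write $\mathbb E_\mu$ for expectation when $Z$ is Poisson with intensity $\mu$. Expanding in principal minors gives
$$
\mathbb E_\mu\det(I+\Sigma_Z)=\sum_{m\ge0}\frac1{m!}\int\det\big(\langle v_{\xi_a},v_{\xi_b}\rangle\big)_{a,b\le m}\,d\mu^m=\det(I+\bar\Sigma),
$$
where the last step is the Fredholm series. Hence $\det(I+\Sigma_Z)/\det(I+\bar\Sigma)$ is the density of a probability $\mathbb Q$ with respect to this Poisson law.

Replacing $v_\xi$ by $(I+g\otimes g)^{-1/2}v_\xi$ shows that
$$
\mathbb E_\mu\det(I+\Sigma_Z+g\otimes g)=\det(I+\bar\Sigma+g\otimes g).
$$
The rank-one determinant formula turns this into the first identity below. Mecke's formula, followed by the same equality with $g=v_\xi$, gives the second:
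$$
\mathbb E_{\mathbb Q}\langle g,(I+\Sigma_Z)^{-1}g\rangle=\langle g,(I+\bar\Sigma)^{-1}g\rangle,\qquad
\mathbb E_{\mathbb Q}|Z|=\mu(\Omega)+\operatorname{tr}\bar\Sigma(I+\bar\Sigma)^{-1}. \tag{10}
$$

Integrating out the normal variables gives
$$
\mathbb E\big(e^{-\|X-g\|_2^2/2}\mid Z\big)=\Phi(Z):=\det(I+\Sigma_Z)^{-1/2}e^{-\langle g,(I+\Sigma_Z)^{-1}g\rangle/2}.
$$
Since $\lambda\ge\mu/H$ and $\det(I+\bar\Sigma)\ge1$,
$$
\mathbb E_\lambda\Phi\ge e^{-\lambda(\Omega)}\mathbb E_\mu\big[H^{-|Z|}\Phi\big]\ge e^{-\lambda(\Omega)}\mathbb E_{\mathbb Q}\big[H^{-|Z|}\det(I+\Sigma_Z)^{-1}\Phi\big].
$$
Apply Jensen's inequality, the hypothesis and (10). ∎

We now produce a sum of narrow B-splines from wide atoms. The cost per term is $\log R$, where $R$ may stay bounded as $N\to\infty$.

**Lemma B.3.** *Let $1\le k\le K$ and $\gamma\ge1$. There are $c_0,C>0$, depending only on $K,A,\gamma$, with the following property. Suppose that $\epsilon>0$ and*
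$$
2\le R\le N^{c_0},\qquad \frac NR\le\nu\le(K+1)N,\qquad \frac NR\le2^j\le NR,\qquad R^{-\gamma}\le\frac{\phi}{\epsilon N^k}\le R^\gamma .
$$
*Let $g=\sum_{i\in\mathcal I}c_iB_{j,i}$ be a sum of at most $\nu$ interior B-splines with $|c_i|\le R^\gamma\epsilon$. Then*
$$
\mathbb P_\nu\big(\|f-g\|_2\le C\epsilon R^{-1/2}\big)\ge e^{-C\nu\log R}.
$$

*Proof.* Choose $a\ge2\gamma+1$ with $2^a\ge4K+16$, and put
$$
c_0=\frac1{2a+1},\qquad h=R^{-a},\qquad\delta=\frac{R^{-a-\gamma-2}}N,\qquad\tau=\frac{\epsilon}{R\sqrt N}.
$$
Then $(2k+4)h\le1/2$ and $h\ge2^a\max(2^{-j},1/\nu)$. Also $\delta\le\frac14\min(2^{-j},1/\lceil\nu\rceil)$.

*Step 1: the measure $\mu$.* Write $t_i=i2^{-j}$, and let $E$ be the $\delta$-neighbourhood of the grid $\mathbb Z/\lceil\nu\rceil$. For $i\in\mathcal I$ define the windows
$$
t_i\pm[(2l+2)h,(2l+3)h],\qquad l=0,\dots,k,
$$
with the plus sign if $t_i\le1/2$ and the minus sign otherwise. They lie in $[0,1]$, and each meets $E$ in a set of measure at least $\delta h\nu$.

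Independently, let $y_l$ be uniform on the intersection of $E$ with the $l$th window, and let $u$ be uniform on $[-\delta,\delta]$. For $0\le r\le k+1$, let $\xi^{i,r}$ be the ordered vector of the points $t_{i+r}+u,y_0,\dots,y_k$. These points lie in $[0,1]$, and their pairwise distances lie in $[h,(2k+4)h]$. Let $\mu$ be the sum over $(i,r)$ of the laws of $\xi^{i,r}$. Its total mass is at most $(k+2)\nu$.

Let $\lambda$ be $\nu$ times the knot prior. A given knot vector arises from at most $(k+2)^2$ pairs $(i,r)$. So $\mu$ has Lebesgue density at most $C\delta^{-1}(\delta h\nu)^{-k-1}$, whereas $\lambda$ has density $c\nu$. Since $\delta\nu\ge R^{-C}$, we obtain $\mu\le R^C\lambda$.

Put $v_\xi=\phi B_k(\cdot;\xi)/\tau$, so that $X$ in Lemma B.2 has the law of $f/\tau$ under $\mathbb P_\nu$. By (7), for $\xi$ in the support of $\mu$, the function $v_\xi$ is a combination of $k+2$ truncated powers with coefficients bounded by
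$$
\kappa:=CR^{\gamma+1+ak}N^{k+1/2}.
$$
Our choices give
$$
\kappa^2\delta^{2k+1}\le C,\qquad\kappa^2\nu^{-2k-1}\le R^C. \tag{11}
$$

*Step 2: representing $g$.* Let $L_0,\dots,L_k$ be the Lagrange polynomials for the nodes $y_0,\dots,y_k$. By (7),
$$
(x-t_{i+r}-u)_+^k-\sum_lL_l(t_{i+r}+u)(x-y_l)_+^k=\vartheta_{i,r}B_k(x;\xi^{i,r}), \tag{12}
$$
where $|\vartheta_{i,r}|$ equals $\prod_l|t_{i+r}+u-y_l|$ divided by the range of $\xi^{i,r}$. In particular $|\vartheta_{i,r}|\le Ch^k$.

With $\pi_r=(-1)^r\binom{k+1}r/k!$, we have $B_{j,i}(x)=2^{jk}\sum_r\pi_r(x-t_{i+r})_+^k$. Multiply (12) by $2^{jk}\pi_r$ and sum over $r$. The terms involving $y_l$ cancel, because a difference of order $k+1$ annihilates $L_l$. Thus
$$
B_{j,i}(x-u)=2^{jk}\sum_r\pi_r\vartheta_{i,r}B_k(x;\xi^{i,r}).
$$
Let $\tilde g(x)=\mathbb Eg(x-u)$. Taking expectations gives
$$
\frac{\tilde g}\tau=\sum_{i,r}\mathbb E\big[\zeta_{i,r}v_{\xi^{i,r}}\big],\qquad\zeta_{i,r}=\frac{c_i2^{jk}\pi_r\vartheta_{i,r}}\phi,\qquad|\zeta_{i,r}|\le CR^{2\gamma-k(a-1)}\le C.
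$$
By Cauchy–Schwarz, $\langle\tilde g/\tau,y\rangle^2\le C\nu\langle y,(I+\bar\Sigma)y\rangle$ for every $y\in L^2$. Taking $y=(I+\bar\Sigma)^{-1}\tilde g/\tau$ gives
$$
\langle\tilde g/\tau,(I+\bar\Sigma)^{-1}\tilde g/\tau\rangle\le C\nu.
$$
Since $k\ge1$, we also have $\|\tilde g-g\|_\infty\le\delta\|g'\|_\infty\le C\delta2^jR^\gamma\epsilon\le C\epsilon/R$.

*Step 3: the trace.* Let $\mathcal W$ be the space of piecewise polynomials of degree $k$ with breaks at the grid points and at the points $t_{i+r}$. Its dimension is at most $C\nu$. Every knot of a vector $\xi$ in the support of $\mu$ is within $\delta$ of a break. Hence $\operatorname{dist}(v_\xi,\mathcal W)^2\le C\kappa^2\delta^{2k+1}\le C$. The operator $\bar\Sigma(I+\bar\Sigma)^{-1}$ is dominated by both $I$ and $\bar\Sigma$, so
$$
\operatorname{tr}\bar\Sigma(I+\bar\Sigma)^{-1}\le\dim\mathcal W+\int\operatorname{dist}(v_\xi,\mathcal W)^2\,d\mu\le C\nu.
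$$

*Step 4: the determinant.* Let $Z$ have $m\ge1$ elements in the support of $\mu$. Each $v_\xi$ has squared distance at most $C\kappa^2q^{-2k-1}$ from the piecewise polynomials of degree $k$ on $q$ equal cells. The eigenvalues of $\Sigma_Z$ after the first $(k+1)q$ therefore sum to at most $Cm\kappa^2q^{-2k-1}$. Together with $\operatorname{tr}\Sigma_Z\le Cm\kappa^2$, this bounds the $l$th eigenvalue by $Cm\kappa^2l^{-2k-2}$.

The rank is at most $m$, and $\sum_{l\le m}\log(m/l)\le m$. Therefore
$$
\log\det(I+\Sigma_Z)\le Cm+m\log(1+\kappa^2m^{-2k-1})\le C\nu+Cm\log R,
$$
where the last step uses (11) and $m\log_+(\nu/m)\le\nu$.

*Step 5: conclusion.* Lemma B.2 now gives $\mathbb E\exp\{-\|f-\tilde g\|_2^2/(2\tau^2)\}\ge e^{-V}$ with $V=C\nu\log R$. Hence
$$
\mathbb P_\nu\big(\|f-\tilde g\|_2^2\le2\tau^2(V+1)\big)\ge e^{-V}-e^{-V-1}.
$$
Since $\tau^2(V+1)\le C\epsilon^2/R$, the lemma follows. ∎

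## C Proof of Theorem 4.1

**Proposition C.1.** *Let $k\in S$, $s\in[s_1,s_2]$, $s<k+1$ and $f_0\in\mathcal B(s)$. Fix $\phi_->0$. For every sufficiently large power of two $N$ and every $\phi\in[\phi_-,N^{K+1}]$,*
$$
\Pi(\|f-f_0\|_2\le CN^{-s}\mid\phi_k=\phi)\ge e^{-CN\log(2\Gamma)},\qquad\Gamma=\max\{\phi N^{s-k},\ \phi^{-1}N^{k-s}\}.
$$

*Proof.* Take $g^*$ from Lemma B.1. At most $2t+1$ blocks $(j,l)$ have $|j-j_0|+l=t$. Put $R_t=2^{t+1}\Gamma$, and note that
$$
\sum_t(2t+1)\nu_t\log R_t\le CN\log(2\Gamma). \tag{13}
$$
Choose a constant $\gamma\ge1$ so that the coefficients of these blocks are at most $R_t^\gamma N^{-s}$ in absolute value. Take $c_0$ from Lemma B.3, and decrease it so that $c_0<s_1/2$. Call a block *shallow* if $R_t\le N^{c_0}$. If $k=0$ and $N$ is large, no block is shallow.

Apply Lemma B.3 to the interior terms of each shallow block, with $\epsilon=N^{-s}$, $R=R_t$ and an independent draw from $\mathbb P_{\nu_t}$. By (13), all these approximations succeed with probability at least $e^{-CN\log(2\Gamma)}$. Their errors sum to at most $CN^{-s}\sum_t(2t+1)2^{-t/2}\le CN^{-s}$.

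Let $g^\circ$ be the sum of the remaining $m$ terms of $g^*$. Only $O(\log N)$ levels occur in $g^*$, and $\log R_t>c_0\log N$ for blocks that are not shallow. Hence (13) gives
$$
m\le C\log N+CN\log(2\Gamma)/\log N.
$$
Also $m\le CN$. Put $\delta=N^{-2K-6}$ and take an independent draw from $\mathbb P_1$. Require that it have exactly $m$ atoms, whose knots and coefficients are within $\delta$ of those of $g^\circ$. The coefficients of $g^\circ$ are bounded, so this event has probability at least
$$
\frac{e^{-1}}{m!}\Big(\frac{c\delta^{k+3}}\phi\Big)^m\ge e^{-C(m+1)\log N}\ge e^{-CN\log(2\Gamma)}.
$$
By (8), the resulting error is at most $Cm\sqrt\delta\le N^{-s}$.

The sum of all the draws has law $\mathbb P_{M^*}$ for some $1\le M^*\le CN$. The event $M_k\in[M^*,M^*+1]$ has prior probability at least $e^{-CN}$. On this event the surplus Poisson process is empty with probability at least $e^{-1}$. The other degrees contribute no atoms with a fixed positive probability. Multiplying these bounds finishes the proof. ∎

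**Proposition C.2.** *There is a constant $C_*$ such that $\Pi(\Theta_n^c)\le Ce^{-D}$ for all $D\ge N$.*

*Proof.* By (3), we may condition on counts with $J\le CD$. The unordered knots $z_1,\dots,z_q$ are then independent and uniform, with $q\le CD$. Let $\delta_i$ be the distance from $z_i$ to $G^*\cup\{z_1,\dots,z_{i-1}\}$. Given the earlier knots, $\Pi(\delta_i\le u)\le CDu$. Successive conditioning gives
$$
\mathbb E\exp\Big\{\frac12\sum_i\log_+\frac1{D\delta_i}\Big\}\le C^q.
$$
An interval of the refined partition either belongs to the partition given by $G^*$, or has length at least $\delta_i$, where $z_i$ is its endpoint of largest index. So the quantity in (9) is at most $CN+2q+2\sum_i\log_+\{1/(D\delta_i)\}$. Markov's inequality gives the result. ∎

A global entropy bound for free-knot splines would introduce a factor $\log n$. We bound the likelihood directly instead, using a scale-dependent penalty in the spirit of Dümbgen and Spokoiny (2001).

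**Proposition C.3.** *Suppose that $N\le D\le n^{1-c}$ and $nN^{-2s}\le CD$. Then, uniformly in $f_0\in\mathcal B(s)$,*
$$
\sup\{d(\theta,\theta_0):\theta\in\Theta_n,\ \Lambda_n(\theta)\ge e^{-D}\}=O_P\big(\sqrt{D/n}\big).
$$

*Proof.* Identify functions with their vectors of values at the design points. In this proof, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. Put $h_*=C_2\log n/n$ with $C_2$ large. The following two events have probability tending to one.

* Every interval $I\subset[0,1]$ of length at least $c_Kh_*/2$ contains between $cn|I|$ and $Cn|I|$ design points. This follows from Chernoff's bound on a grid.
* For every interval $I$, the projection of $e=(e_i)$ onto $\{P1_I:\deg P\le K\}$ has squared norm at most $C\log n$. Indeed, given the design, there are at most $n^2$ such nonzero subspaces.

For a dyadic interval $V=[a,a+|V|)$ with $|V|\ge h_*/2$, define
$$
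W_V=(n|V|)^{-1/2}\sup_{0\le u\le3|V|}\Big|\sum_{a\le x_i\le a+u}e_i\Big|.
$$
Given a design in the first event, Lévy's maximal inequality yields $\mathbb P(W_V^2>v)\le4e^{-cv}$. For large $C_3$, the variable
$$
Y=\sum_V\Big(W_V^2-C_3\log_+\frac1{D|V|}\Big)_+
$$
therefore has conditional mean at most $C\sum_j2^j\min\{1,(D2^{-j})^2\}\le CD$. Thus $Y=O_P(D)$.

Let $\theta\in\Theta_n$ and $g=f-g^*$. Then $g$ is a polynomial on each interval $I$ of the partition in (9).

An interval shorter than $h_*$ contributes at least $c\log n$ to $\mathcal K_D$, so there are at most $CD/\log n$ of them. Together they contribute at most $CD$ to $n\rho(f,g^*)^2$. By the second event, they contribute at most $C\sqrt D\|g\|$ to $|\langle e,g\rangle|$.

For a longer interval, (M) and the first event give $n|I|\sup_I|g|^2\le C\|g1_I\|^2$. Let $V(I)$ be the dyadic interval that contains the left endpoint of $I$ and satisfies $|V|\le|I|<2|V|$. The map $I\mapsto V(I)$ is injective. Summation by parts and (M) give
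$$
|\langle e,g1_I\rangle|\le CW_{V(I)}\|g1_I\|,\qquad\text{and moreover}\qquad\sum_IW_{V(I)}^2\le Y+CD.
$$
Consequently, uniformly over $\Theta_n$,
$$
n\rho(f,g^*)^2\le C(\|g\|^2+D),\qquad|\langle e,g\rangle|\le\|g\|\,O_P(\sqrt D).
$$

Both $\|g^*-f_0\|^2$ and $\langle e,g^*-f_0\rangle$ are $O_P(D)$. Put $v=\|y-f\|^2/n$ and $v_0=\|e\|^2/n$. Expanding the square gives
$$
v\ge v_0+c\rho(f,f_0)^2-O_P(D/n). \tag{14}
$$
With $\Upsilon(x)=x-1-\log x\ge0$, we have
$$
-\frac2n\log\Lambda_n(\theta)=\log\frac v{v_0}+\Upsilon(v/\sigma^2)-\Upsilon(v_0/\sigma_0^2),
$$
and $v_0=\sigma_0^2+O_P(n^{-1/2})$. If $\Lambda_n(\theta)\ge e^{-D}$, this identity and (14) force each of $|v-v_0|$, $\rho(f,f_0)^2$ and $\Upsilon(v/\sigma^2)$ to be $O_P(D/n)$. Now apply (1). ∎

We turn to the upper bound on prior mass. Divide $[0,1)$ into $m$ equal cells $I_1,\dots,I_m$. Let $\chi$ be the Legendre polynomial of degree $K+1$ on $[0,1]$, with $\|\chi\|_2=1$, and define
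$$
\ell_i(f)=\int_0^1f\Big(\frac{i-1+u}m\Big)\chi(u)\,du.
$$
An atom contributes to $\ell_i(f)$ only if it has a knot in $I_i$.

**Proposition C.4.** *Fix $\alpha>0$. Suppose that $\|f_0\|_\infty\le F$ and $|\ell_i(f_0)|\ge2\alpha m^{-s}$ for all $i$. There are constants $c_1,c,C$, which may depend on $\alpha$, such that for large $m$,*
$$
\Pi\big(\rho(f,f_0)\le c_1m^{-s}\big)\le Ce^{-cm\{1+\Delta(s)\log m\}}. \tag{15}
$$
*If $s\in S$, then also*
$$
\Pi\Big(\rho(f,f_0)\le c_1m^{-s},\ J_s\le\frac m{20(K+2)}\Big)\le Ce^{-cm\log m}. \tag{16}
$$

*Proof.* *Step 1: most cells are fitted.* Call a cell *crowded* if the knots cut from it a piece shorter than $m^{-1-s}$. Condition on counts with $J\le m\log m$. Define $\delta_i$ as in Proposition C.2, with the cell endpoints in place of $G^*$. Every crowded cell contains a knot with $\delta_i<m^{-1-s}$. Given the earlier knots, that inequality has probability at most $Cm^{-s}\log m$. By a union bound and (3), the probability that more than $m/10$ cells are crowded is at most
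$$
(Cm^{-s}\log^2m)^{m/10}+Ce^{-cm\log m}\le Ce^{-cm\log m}.
$$
We discard this event.

If $\rho(f,f_0)\le c_1m^{-s}$, then all but $m/10$ cells satisfy
$$
m\int_{I_i}(|f-f_0|\wedge1)^2\le10c_1^2m^{-2s}.
$$
If such a cell is not crowded, then $|f|\le2F+2$ on it. Otherwise (M) would give $|f-f_0|\ge1$ on an interval of length $c_Km^{-1-s}$, which is impossible for small $c_1$. Hence, for small $c_1$, at least $4m/5$ cells satisfy
$$
|\ell_i(f)-\ell_i(f_0)|\le(3F+2)\sqrt{10}\,c_1m^{-s}\le\alpha m^{-s}/2.
$$
Call these cells *fitted*. Each contains a knot, so $J\ge cm$, an event of probability at most $Ce^{-cm}$. This proves (15) whenever $m^{\Delta(s)}$ is at most a given constant $\Gamma_0$.

From now on, put $\Gamma=m^{\Delta(s)}$ for (15) and $\Gamma=m$ for (16), and assume that $\Gamma\ge\Gamma_0$ with $\Gamma_0$ large. In both cases $\Gamma\le m^{K+1}$, and $m^{|s-k|}\ge\Gamma$ for all $k\in S\setminus\{s\}$.

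*Step 2: most atoms are regular.* Put $z=\Gamma^{-1/(2K+4)}>1/m$. If a knot $\xi$ has relative position $u$ in $I_i$, then
$$
\ell_i\big((\cdot-\xi)_+^k\big)=m^{-k}\Psi_k(u),\qquad\Psi_k(u)=\int_u^1(v-u)^k\chi(v)\,dv.
$$
The polynomial $\Psi_k$ is nonzero, since $\Psi_k^{(k+1)}=\pm k!\chi$. Call an atom of degree $k$ *regular* if the following conditions hold.

* Its knots are at least $z$ apart.
* Each of its knots in $[0,1)$ satisfies $|\Psi_k(u)|\ge z$.
* If $k>s$, its coefficient satisfies $|\beta|\le1/z$.

Given the counts, atoms are irregular independently, each with probability at most $Cz^c$. By (3) and a union bound, outside an event of probability
$$
Ce^{-cm\log\Gamma}+(Cz^c\log\Gamma)^{m/(20(K+2))}\le Ce^{-cm\log\Gamma},
$$
we have $J\le m\log\Gamma$ and at most $m/(20(K+2))$ irregular atoms. For (16), declare the atoms of degree $s$ irregular as well. In either case, at most $m/10$ cells contain a knot of an irregular atom.

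A regular atom has at most one knot in each cell, and its coefficients in (7) have absolute values in $[|\mathcal X|^{-k},2z^{-k}]$. So if its B-spline $B$ has a knot in $I_i$, then
$$
czm^{-k}\le|\ell_i(B)|\le Cz^{-K}m^{-k}.
$$

*Step 3: higher degrees contribute too little.* Let $f^+$ and $f^-$ be the sums of the regular atoms with $k>s$ and $k<s$, respectively. Then
$$
\sum_i|\ell_i(f^+)|\le Cm\log\Gamma\cdot z^{-K-1}m^{-s}\Gamma^{-1}\le Cm^{1-s}\Gamma^{-1/2}\log\Gamma.
$$
For large $\Gamma_0$, at most $m/10$ cells have $|\ell_i(f^+)|>\alpha m^{-s}/2$. Remove these from the fitted cells, together with the cells containing knots of irregular atoms. There remains a set $\mathcal V$ of at least $m/2$ cells such that
$$
|\ell_i(f^-)-\ell_i(f_0)|\le\alpha m^{-s}\qquad(i\in\mathcal V). \tag{$*$}
$$

*Step 4: lower degrees need precise coefficients.* Condition on the counts and all knots, and fix $\mathcal V$. The B-splines in $f^-$ are then determined, and their coefficients are independent normal variables. The event $(*)$ is impossible unless the knots of these atoms meet every cell of $\mathcal V$.

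In that case, choose a minimal subfamily whose knots meet every cell of $\mathcal V$. It has at least $m/(2K+4)$ members. By minimality, each member meets a cell of $\mathcal V$ that no other member meets. Condition also on the coefficients outside the subfamily. Then $(*)$ confines the coefficient of each member to a fixed interval of length at most
$$
\frac{2\alpha m^{-s}}{czm^{-k}}\le\frac C{z\Gamma}\le C\Gamma^{-1/2}.
$$
Summing over $\mathcal V$ gives the bound $2^m(C\Gamma^{-1/2})^{m/(2K+4)}\le e^{-cm\log\Gamma}$. This proves (15) and (16). ∎

**Proof of Theorem 4.1.** We may assume $T_n\le\log n$. Let $N$ be the power of two with $N\le\epsilon_n^{-1/s}<2N$. Then $\log N\asymp\log n$ and
$$
n\epsilon_n^2=\{1+\Delta(s)\log n\}\epsilon_n^{-1/s}\asymp N\{1+\Delta(s)\log n\}.
$$
If $\Delta(s)\le1/2$, let $k$ be a degree in $S$ nearest to $s$. Otherwise let $k=K$. In both cases $s<k+1$, and the quantity $\Gamma$ of Proposition C.1 satisfies $\log(2\Gamma)\le C\{1+\Delta(s)\log n\}$. Since $\Pi(|\sigma-\sigma_0|\le\epsilon_n)\ge c\epsilon_n$, condition (4) holds uniformly over $\mathcal B(s)$.

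For (i), take $D=T_nn\epsilon_n^2$. By (5) and Proposition C.2, the posterior concentrates on $\Theta_n\cap\{\Lambda_n\ge e^{-D}\}$. On this set, Proposition C.3 gives $d(\theta,\theta_0)=O_P(\sqrt{T_n}\,\epsilon_n)$, which proves (i).

For (ii), fix a smooth function $\psi$ of period one with $\int_0^1\psi\chi=1$. Take an integer $m\asymp T_n^{1/(2s_2)}N$ and put
$$
f_{0,n}(x)=2\alpha m^{-s}\psi(mx). \tag{17}
$$
Then $\ell_i(f_{0,n})=2\alpha m^{-s}$ for all $i$. With $r=\lfloor s\rfloor+1$,
$$
w_{r,p}(f_{0,n},t)\le C\alpha m^{-s}\min(1,mt)^r\le C\alpha t^s.
$$
So $f_{0,n}\in\mathcal B(s)$ and $\|f_{0,n}\|_\infty\le F/2$ for small $\alpha$. Since $m\{1+\Delta(s)\log m\}/(n\epsilon_n^2)\to\infty$, (5) and (15) show that the posterior mass of $\{\rho(f,f_0)\le c_1m^{-s}\}$ tends to zero. As $m^{-s}\ge c\epsilon_n/\sqrt{T_n}$, statement (ii) follows from (1).

For fixed $s$, take a large integer $b$ and put
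$$
f^\sharp(x)=4\alpha\sum_{j\ge0}b^{-js}\psi(b^jx).
$$
Summing the moduli of smoothness shows that $f^\sharp\in\mathcal B(s)$ and $\|f^\sharp\|_\infty\le F/2$ for small $\alpha$, now depending on $s$. When $m=b^j$, the $j$th term contributes $4\alpha m^{-s}$ to $\ell_i(f^\sharp)$. Bound the later terms by their supremum norms, and the earlier terms by their Taylor remainders of order $K+1$. Their total contribution is at most
$$
C\alpha m^{-s}\sum_{u\ge1}\big(b^{-us}+b^{-u(K+1-s)}\big)\le2\alpha m^{-s}
$$
in absolute value. The preceding argument therefore applies to $f^\sharp$, with $m$ chosen among the powers of $b$.

Finally, $|\operatorname{clip}_F\circ f-f_0|\le|f-f_0|\wedge2F$. When $\|f_0\|_\infty\le F/2$, we also have $|\operatorname{clip}_F\circ f-f_0|\ge|f-f_0|\wedge(F/2)$. Both bounds were proved for $\rho$, so they hold for the clipped loss. ∎

## D Proofs of Theorems 4.3 and 4.4

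**Proof of Theorem 4.3.** We may assume $T_n\le\log n$. Here $n\epsilon_n^2=N_n$. Put $D=T_nN_n$. By (3) and (5), the posterior concentrates on $\{J\le D\}$.

Given the counts, each atom has two knots within $h_n$ with prior probability at most $Ch_n$, independently of the others. Let $q$ be the least integer exceeding $D/\log(1/h_n)$. For large $n$,
$$
\Pi(J\le D,\ J(h_n)\ge q)\le(CDh_n/q)^q\le h_n^{q/2}\le e^{-D/2}.
$$
The first assertion follows from (5).

Now let $f_0=f^\sharp$, and take a power $m$ of $b$ with $m\asymp N_n/\sqrt{T_n}$. By Theorem 4.1(i), the posterior concentrates on $\{\rho(f,f_0)\le c_1m^{-s}\}$. Since $m\log m/N_n\to\infty$, (5) and (16) show that it also concentrates on $\{J_s>m/(20(K+2))\}$. For large $n$ this event implies $J_s\ge N_n/T_n$.

The last assertion follows by taking $T_n=\{\log(1/h_n)\}^{1/3}$ in the first two. ∎

**Proof of Theorem 4.4.** Let $N$ be the power of two with $N\le n^{1/(2s+1)}<2N$. Since $s\le K$, the event $\phi_K\in[N^{K-s},2N^{K-s}]$ has prior probability at least $N^{-C}$. On this event, Proposition C.1 applies with $k=K$, $\phi_-=1$ and $\Gamma\le2$. This gives (4) with $\epsilon_n=n^{-s/(2s+1)}$. Propositions C.2 and C.3 do not involve the prior on the coefficients, so the proof of Theorem 4.1(i) applies unchanged. ∎
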